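\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{model}[theorem]{Model}
\numberwithin{equation}{section}

\title{A Limit Law for Stochastically Rounded Sums\\ of Zero-Mean Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies recursive summation with stochastic rounding, in binary arithmetic with unit roundoff $u$ and no overflow, of $n$ independent and identically distributed floating-point numbers in $[-1,1]$ with mean zero and mean absolute value $m>0$. As $nu^2\to\infty$ with $m$ bounded away from zero, the computed sum is shown to become uniformly distributed, in total variation, over the floating-point numbers of magnitude between $1/u$ and $nu$. Its mean absolute error is asymptotic to $mnu/\log_2(nu^2)$, whereas existing all-orders bounds grow exponentially in this regime. For fixed precision and data distribution, the almost sure growth rate of the error is also determined.
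\end{abstract}

\section{Introduction}

When $n$ bounded random numbers of mean zero are added in floating-point arithmetic with unit roundoff $u$, the forward error is expected to be of order $nu$. Higham and Mary \cite{HM} prove a bound of this form to first order in $u$, assuming that the rounding errors are mean independent. Connolly, Higham, and Mary \cite{CHM} show that stochastic rounding produces mean-independent errors.

Hallman \cite{Hallman} extends the bound to all orders. The price is a factor $1+\kappa+\cdots+\kappa^{n-2}$, where $\kappa=\lambda\sqrt n\,u$ and $\lambda$ depends mildly on $n$ and the failure probability. Hallman and Ipsen \cite{HI} obtain the factor $1+\sqrt2\,\kappa\exp(\kappa^2)$, and the variance bound of El Arar et al.\ \cite{ESOP} contains the factor $(1+u^2)^n-1$. Sao et al.\ \cite{Sao} give an exact recurrence for the mean square error, and geometric weights appear again when they solve it under a constant relative variance model. See \cite{survey} for a recent survey. All of these factors grow at least exponentially in $nu^2$.

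The experiments in \cite[section 6.2]{Hallman} go a short way past $n=u^{-2}$. They track the product $\prod_k(1+\delta_k)$ formed from the rounding errors, whose median begins to fall under stochastic rounding, and they leave open whether the error eventually grows exponentially. This suggests a more basic question: what number does stochastic rounding return when a zero-mean sum is continued far beyond $u^{-2}$ terms?

\subsection{Contributions}
We show that it returns a floating-point number chosen essentially uniformly at random. Throughout, the arithmetic is binary and free of overflow, and the data are independent, identically distributed floating-point numbers in $[-1,1]$ with mean zero and mean absolute value $m>0$. Probabilities refer to both the data and the roundings. We write $E_n$ for the forward error.

There are five theorems. The limits in the first three are taken as $nu^2\to\infty$ with $m$ bounded away from zero, and are uniform in the precision.
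\begin{itemize}
\item Theorem \ref{thm:mean} shows that $\E|E_n|\sim mnu/\log_2(nu^2)$, and that $\E|E_n|\le 5nu/\max\{1,\log_2(nu^2)\}$ for every $n$. The mean error thus ends up smaller than the first-order estimate $nu$.
\item Theorem \ref{thm:uniform}, the main result, shows that the law of the computed sum approaches the uniform law on the floating-point numbers of magnitude between $1/u$ and $nu$. This limit does not depend on the distribution of the data. In the limit the relative error is $1$ or infinite, each with probability $1/2$ (Corollary \ref{cor:error}).
\item Theorem \ref{thm:max} finds the limiting distribution of $\max_{k\le n}|E_k|$, up to a factor $1+2u$.
\item Theorems \ref{thm:envelope} and \ref{thm:product} fix the precision and the data distribution. The first shows that $|E_n|/n$ is almost surely unbounded, with a triple-logarithmic growth law. The second shows that $\prod_{k\le n}(1+\delta_k)$ decays like $\exp(-cn/\log n)$ in probability.
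\end{itemize}
The earlier bounds apply to more general data and error models, and for $nu^2\ll1$ they have a much better dependence on the failure probability. Our results concern the range that they do not reach.

Two of the ideas have a history elsewhere. First, a small addend moves a large accumulator only rarely, and then by one unit in the last place. This is the mechanism of the approximate counters of Morris \cite{Morris} and Cs\H{u}r\"os \cite{Csuros}, where the addends are positive. Second, for zero-mean addends this mechanism makes the computed sum resemble a critical branching process with immigration at zero. Such processes were studied by Foster \cite{Foster} and Pakes \cite{Pakes}; they have mean of order $n/\log n$ and an asymptotically uniform logarithm. A similar uniform limit occurs in renewal theory \cite{Erickson}. We do not use those theorems, and to our knowledge their counterparts for floating-point sums are new.

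\section{Background}
This section fixes the notation and assumptions and records the facts from probability that we cite.

\subsection{Notation}
Let $\F$ be the set of binary floating-point numbers of precision $p\ge2$, with gradual underflow, smallest positive normal number at most $1$, and no upper limit on the exponent. Set
\[
u=2^{-p},\qquad b=1/u,\qquad M=b/2 .
\]
A normal binade $[2^e,2^{e+1})$ contains $M$ elements of $\F$, with spacing $2u2^e$. The spacing is $1$ just below $b$ and $2$ just above it. We call $a\in\F$ \emph{large} if $|a|\ge b$, and write $I=\F\cap(-b,b)$ for the finite set of remaining numbers.

The exact partial sums are $s_k=\sum_{i=1}^kx_i$. The computed sums are $\hat s_0=0$ and
\[
\hat s_k=\fl(\hat s_{k-1}+x_k)=(\hat s_{k-1}+x_k)(1+\delta_k),
\]
with $\delta_k=0$ when the addition is exact. The forward error is $E_k=\hat s_k-s_k$. We write $y^+=\max\{y,0\}$ and
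\[
\tau=nu^2,\qquad L=\log_2\tau,\qquad \varepsilon=\frac{\log_2L}{L}.
\]

\subsection{Models for roundoff error and data}
Let $\lfloor v\rfloor_\F\le v\le\lceil v\rceil_\F$ be the elements of $\F$ closest to $v$ from below and above.

\begin{model}[stochastic rounding]\label{model:round}
The value $\fl(v)$ is $\lfloor v\rfloor_\F$ or $\lceil v\rceil_\F$, with probabilities chosen so that its mean is $v$. Each operation uses fresh randomness, independent of the data.
\end{model}

\begin{model}[data]\label{model:data}
The $x_i$ are independent and identically distributed in $\F\cap[-1,1]$, with $\E x_i=0$ and $m:=\E|x_i|>0$.
\end{model}

Both models are in force throughout. Data in another bounded interval can be scaled by a power of two. The variance $\sigma^2=\E x_i^2$ satisfies $m^2\le\sigma^2\le1$. Additions with subnormal results are exact, so $|\delta_k|\le2u\le1/2$.

In sections \ref{sec:mean}--\ref{sec:max}, limits are taken as $\tau\to\infty$. The precision and the data distribution may vary with $n$, provided that $m\ge m_0$ for a fixed $m_0>0$. Estimates written with $O(\cdot)$ hold for sufficiently large $\tau$, and both the threshold and the implied constant depend only on $m_0$.

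\subsection{Probability theory}
Let $\mathcal F_k$ be generated by the data and roundings of the first $k$ steps. Then $\hat s_k$ and $E_k$ are martingales, and $\hat s_k$ is a Markov chain on $\F$. We denote its transition matrix by $P$ and set $Df=Pf-f$. The symbols $\Prob_z$ and $\E_z$ refer to the chain started at $z\in\F$ instead of $0$. For a bounded stopping time $T$, optional stopping gives
\begin{equation}\label{eq:dynkin}
\E_zf(\hat s_T)-f(z)=\E_z\sum_{k=0}^{T-1}Df(\hat s_k).
\end{equation}
Integrability is automatic, since each $\hat s_k$ takes finitely many values.

The total variation distance between probability measures is $d(\mu,\nu)=\sup_B(\mu(B)-\nu(B))$. We use Doob's inequality $\Prob(\max_{k\le n}|Z_k|\ge t)\le\E|Z_n|/t$ for martingales. We also use the conditional Borel--Cantelli lemma: events $B_j$ adapted to a filtration $\mathcal G_j$ occur infinitely often almost surely on the set where $\sum_j\Prob(B_j\mid\mathcal G_{j-1})=\infty$. See \cite{Durrett} for both.

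The last tool is a discrete form of a theorem of Karlin, McGregor, and Keilson; see \cite[Theorem 1.2]{Fill}.

\begin{lemma}\label{lem:fill}
Consider a discrete-time birth-and-death chain on $\{0,\ldots,r\}$, started at $0$ and absorbed at $r$, whose other birth and death probabilities are positive. If its $r$ non-unit eigenvalues are nonnegative, then the absorption time is distributed as a sum of $r$ independent geometric variables whose failure probabilities are those eigenvalues.
\end{lemma}

\section{Mean error}\label{sec:mean}
We start with a single step of the chain. At large states the data enter only through $m$.

\begin{lemma}\label{lem:step}
From a large state $a$, the chain moves to each neighbor $a'$ of $a$ in $\F$ with probability $m/(2|a-a'|)$, and otherwise stays at $a$. It never jumps over a large state. For $a\in\F$ with $a\ge b$, the function $f_a(y)=(y-a)^+$ satisfies
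\begin{equation}\label{eq:tanaka}
Df_a(y)=\frac m2\,\mathbf 1\{y=a\},
\end{equation}
and the mirror image of this identity holds at $-a$.
\end{lemma}
\begin{proof}
Every other element of $\F$ is at distance at least $1$ from a large state. Since $|x_1|\le1$ and $\E x_1^+=\E(-x_1)^+=m/2$, the first two claims follow. The function $f_a$ is affine between consecutive elements of $\F$, so rounding preserves its mean, and $Pf_a(y)=\E(y+x_1-a)^+$. This equals $f_a(y)$ if $|y-a|\ge1$, and $m/2$ if $y=a$.
\end{proof}

Identity \eqref{eq:tanaka} is a discrete version of Tanaka's formula. Summing it over $a$ shows that the even convex function
\[
\Phi(y)=\frac2m\sum_{a\in\F,\ a\ge b}(|y|-a)^+
\]
has $D\Phi=1$ at large states and $D\Phi=0$ on $I$.

To estimate $\Phi$, let $C(t)$ be the number of elements of $\F$ in $[b,t]$. If $t=2^e(1+f)b$ with $e\ge0$ an integer and $0\le f<1$, then $C(t)=Me+\lfloor Mf\rfloor+1$. Since $0\le\log_2(1+f)-f\le0.1$, and $C(t)=0$ for $t<b$, we have
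\begin{equation}\label{eq:count}
\log_2(ut)-0.1\le2uC(t)\le1+\log_2(1+ut),\qquad t>0 .
\end{equation}
Integrating and using $um\Phi(r)=\int_0^r2uC(t)\,dt$ gives
\begin{equation}\label{eq:Phi}
r\log_2(ur/3)\le um\Phi(r)\le r\bigl(1+\log_2(1+ur)\bigr),\qquad r>0 .
\end{equation}

For $R\in\F$ with $R\ge b$, let $T_R=\min\{k:|\hat s_k|=R\}$. Let $N_T(B)$ be the number of times $0\le k<T$ at which $\hat s_k\in B$.

\begin{lemma}\label{lem:occ}
Let $T$ be a fixed time, or let $T=T_R$ with $R\ge|z|$. Then
\begin{align}
\E_zN_T(a)&\le(\E_z|\hat s_T|+|z|)/m\qquad\text{for every large }a,\label{eq:occLarge}\\
\E_zN_T(I)&\le2b\,\E_z|\hat s_T|/m^2,\label{eq:occSmall}\\
\E_zT&=\E_z\Phi(\hat s_T)-\Phi(z)+\E_zN_T(I).\label{eq:clock}
\end{align}
In particular,
\begin{equation}\label{eq:exit}
0\le\E_zT_R-\bigl(\Phi(R)-\Phi(z)\bigr)\le2bR/m^2 .
\end{equation}
\end{lemma}
\begin{proof}
First let $T$ be any bounded stopping time. For $a\ge b$, equations \eqref{eq:dynkin} and \eqref{eq:tanaka} give $m\E_zN_T(a)\le2\E_z\hat s_T^+=\E_z|\hat s_T|+z$. Negative $a$ are handled in the same way, which proves \eqref{eq:occLarge}.

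Next let $H(y)=y^2$ for $|y|\le b$ and $H(y)=2b|y|-b^2$ otherwise. This function is convex, so $DH(y)\ge\E H(y+x_1)-H(y)\ge0$. If $y\in I$ then $|y+x_1|\le b$, and the middle expression equals $\sigma^2\ge m^2$. Since $0\le H(y)\le2b|y|$, applying \eqref{eq:dynkin} to $H$ gives \eqref{eq:occSmall}. Applying it to $\Phi$ gives \eqref{eq:clock}.

Finally take $T=\min\{T_R,j\}$. By Lemma \ref{lem:step} we have $|\hat s_T|\le R$, so $\E_zT$ is bounded uniformly in $j$. Letting $j\to\infty$ proves the claims for $T_R$.
\end{proof}

The next estimate is stated with enough freedom in the time and the starting point to serve again in section \ref{sec:uniform}.

\begin{lemma}\label{lem:growth}
If $n/L^4\le t\le n$ and $|z|\le nu/L^6$, then
\[
\E_z|\hat s_t|+|z|\le\frac{mtu}{L}\bigl(1+O(\varepsilon)\bigr).
\]
\end{lemma}
\begin{proof}
Let $r=\E_z|\hat s_t|$. By \eqref{eq:Phi}, $\Phi(z)=O(n/L^5)=O(t/L)$. Jensen's inequality and \eqref{eq:clock} give $\Phi(r)\le t+\Phi(z)$, and therefore
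\[
r\log_2(ur/3)\le mtu\bigl(1+O(1/L)\bigr).
\]
Either $r\le mtu/L$, or $ur\ge m\tau/L^5$ and hence $\log_2(ur/3)\ge L-O(\log L)$. In both cases $r$ obeys the stated bound. The term $|z|\le tu/L^2$ is absorbed in the error.
\end{proof}

We can now determine the mean error.

\begin{theorem}\label{thm:mean}
Assume Models \ref{model:round} and \ref{model:data}. For every $n$ and every precision $p\ge2$,
\begin{equation}\label{eq:alln}
\E|E_n|\le\frac{5nu}{\max\{1,\log_2(nu^2)\}} .
\end{equation}
For any $\delta\in(0,1)$, with failure probability at most $\delta$, the quantity $\max_{k\le n}|E_k|$ is at most $1/\delta$ times the right side. Furthermore, as $nu^2\to\infty$,
\begin{equation}\label{eq:meanAsym}
\E|E_n|=\frac{mnu}{\log_2(nu^2)}\bigl(1+O(\varepsilon)\bigr),
\end{equation}
and the same formula holds for $\E|\hat s_n|$.
\end{theorem}
\begin{proof}
Let $\alpha=\E|\hat s_n|$ and $v_k=\hat s_{k-1}+x_k=s_k+E_{k-1}$. The variance of the $k$th rounding is $(v_k-\lfloor v_k\rfloor_\F)(\lceil v_k\rceil_\F-v_k)$. These two factors add up to at most $2u|v_k|$, and the smaller one is at most $1$ because $\hat s_{k-1}\in\F$. Hence
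\begin{equation}\label{eq:var}
\E E_k^2-\E E_{k-1}^2\le\min\{u^2\,\E v_k^2,\ 2u\,\E|v_k|\}.
\end{equation}
The errors have mean zero given the data, so $\E v_k^2=k\sigma^2+\E E_{k-1}^2$. The first bound in \eqref{eq:var} then yields $\E E_n^2\le(1+u^2)^nu^2n^2\le e^\tau(nu)^2$. This proves \eqref{eq:alln} for $\tau\le2$.

For $\tau>2$ we use the elementary inequalities $L\le\tau^{2/3}$ and $L\le2\sqrt\tau$. By Jensen's inequality and \eqref{eq:clock} we have $\Phi(\alpha)\le n$, so $\alpha\log_2(u\alpha/3)\le nu$. If $\alpha>3nu/L$, then $u\alpha/3>\tau^{1/3}$ and the left side exceeds $nu$. Thus
\begin{equation}\label{eq:alpha}
\alpha\le3nu/L .
\end{equation}
Adding $\E|s_n|\le\sqrt n\le2nu/L$ proves \eqref{eq:alln}. The bound on the maximum follows from Doob's inequality.

Since $\bigl|\E|E_n|-\alpha\bigr|\le\sqrt n=nu/\sqrt\tau$, it remains to prove \eqref{eq:meanAsym} for $\alpha$. Lemma \ref{lem:growth} supplies the upper bound. For the lower bound, note that $\E|v_k|\le\E|\hat s_k|\le\alpha$ for $k=1:n$. The second bound in \eqref{eq:var} therefore gives
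\[
\E\hat s_n^2=n\sigma^2+\E E_n^2\le n+2nu\alpha .
\]
Jensen's inequality for the probability measure with density $|\hat s_n|/\alpha$ gives
\[
\E\bigl[|\hat s_n|\log_2(1+u|\hat s_n|)\bigr]\le\alpha\log_2\bigl(1+u\,\E\hat s_n^2/\alpha\bigr).
\]
Insert these bounds, together with \eqref{eq:Phi} and \eqref{eq:occSmall}, into \eqref{eq:clock} with $T=n$. In terms of $w=u\alpha$ the result is
\[
m\tau\le w\bigl(1+2/m+\log_2(1+2\tau+\tau/w)\bigr).
\]
The right side increases with $w$ and is $O(L)$ at $w=1$. So $w\ge1$ for large $\tau$, and then $w\ge m\tau/(L+O(1))$.
\end{proof}

\subsection{Commentary}
The exponential factors in earlier bounds arise from allowing the variance of a rounding to be proportional to $\hat s_k^2$. By Lemma \ref{lem:step}, the variance of a step is only of order $mu|\hat s_k|$ once $|\hat s_k|\ge1/u$. Zero-mean sums reach that size when $n\approx u^{-2}$, just where the factors begin to matter.

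Round to nearest with ties to even behaves differently. It keeps $|\hat s_n|\le1/u$, so its mean error is at most $2\sqrt n$ for $\tau\ge1$. By \eqref{eq:meanAsym}, the mean error of stochastic rounding is larger by a factor of order at least $\sqrt\tau/L$. For very long zero-mean sums, then, stagnation reduces the mean error.

\section{Distribution of the computed sum}\label{sec:uniform}
By Lemma \ref{lem:step}, $P(a,a')=P(a',a)$ for adjacent large states, even at the boundary of a binade. This symmetry is the source of the uniform law. The first lemma shows that the states in $I$ do not disturb it, whether or not the data are symmetric.

\begin{lemma}\label{lem:invariant}
There is a measure $\omega$ on $\F$ such that $\omega P=\omega$, $\omega(a)=1$ for every large $a$, and $\omega(I)\le2b/m$.
\end{lemma}
\begin{proof}
Restrict the chain to $\F\cap[-b,b]$ by letting it stay put whenever it would move outward from $\pm b$. This finite chain has a stationary distribution $\rho$. Its mean increment is $\mp m/2$ at $\pm b$ and zero elsewhere, so $\rho(b)=\rho(-b)$. The mean increment of its square is at least $m^2$ on $I$ and at least $-mb$ at $\pm b$, so $m^2\rho(I)\le2mb\rho(b)$. In particular $\rho(b)>0$.

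Set $\omega=\rho/\rho(b)$ on $[-b,b]$ and $\omega=1$ elsewhere. Restoring the moves between adjacent large states adds equal flows in both directions across each such pair. Hence $\omega P=\omega$.
\end{proof}

Lemma \ref{lem:occ} controls averages over time. To pass to a single time, we show that the law of the chain changes slowly. The reason is that the time taken to leave one high binade is already widely spread.

\begin{lemma}\label{lem:shift}
Let $R\ge b$ be a power of two and let $|z|\le R$. For all integers $\ell\ge1$ and $k\ge0$,
\[
d\bigl(P^\ell(z,\cdot),P^{\ell+k}(z,\cdot)\bigr)\le\frac{\E_zT_{2R}}{\ell}+\frac{10ku}{R}.
\]
\end{lemma}
\begin{proof}
Let $S=T_{3R/2}$, let $S+T$ be the first later time at which the magnitude of the chain is $R$ or $2R$, and let $Y_i=\hat s_{S+T+i}$. Note that $S+T\le T_{2R}$.

Between the times $S$ and $S+T$, the chain steps by $\pm h$ with probability $m/(2h)$ each, where $h=2uR\ge2$. It starts at the midpoint of the binade, so by reflection the endpoint that it reaches is independent of $T$. The law of $T$ is also the same for both signs of $\hat s_S$. By the strong Markov property, $T$ is independent of $(S,Y)$.

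The distance from the midpoint, in units of $h$, is a birth-and-death chain on $\{0,\ldots,M/2\}$ absorbed at $M/2$. For $j=1:M/2$, the function $i\mapsto\cos((2j-1)\pi i/M)$ is an eigenvector with eigenvalue
\[
1-\frac mh\Bigl(1-\cos\frac{(2j-1)\pi}{M}\Bigr)\in[0,1).
\]
By Lemma \ref{lem:fill}, $T$ is distributed as an independent sum in which one term $G$ is geometric with success probability
\[
\theta=\frac mh\Bigl(1-\cos\frac\pi M\Bigr)\le\frac{\pi^2}{2hM^2}\le\frac{10u}{R}.
\]
The laws of $G$ and $G+k$ are at distance $\Prob(G\le k)\le k\theta$, so those of $T$ and $T+k$ are at distance at most $k\theta$. For any $B\subset\F$, we may therefore replace $T+k$ by $T$ at this cost to get
\begin{align*}
P^\ell(z,B)&\le\Prob_z(T_{2R}>\ell)+\Prob_z\bigl(S+T\le\ell,\ Y_{\ell-S-T}\in B\bigr)\\
&\le\Prob_z(T_{2R}>\ell)+k\theta+\Prob_z\bigl(S+T\le\ell+k,\ Y_{\ell+k-S-T}\in B\bigr).
\end{align*}
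The last term is at most $P^{\ell+k}(z,B)$, and Markov's inequality bounds the first.
\end{proof}

Let $\mathcal U_n$ be the uniform distribution on the finite set
\[
A_n=\{a\in\F:\ 1/u\le|a|\le nu\}.
\]
By \eqref{eq:count}, $|A_n|=(L+O(1))/u$. The point of the next proof is that the time-averaged law gives no large state more than about $u/L$ of its mass. There is then only just enough room in $A_n$ for the total mass, which must be spread evenly.

\begin{theorem}\label{thm:uniform}
Assume Models \ref{model:round} and \ref{model:data}. As $nu^2\to\infty$,
\[
d\bigl(\law(\hat s_n),\mathcal U_n\bigr)=O\Bigl(\frac{\log\log(nu^2)}{\log(nu^2)}\Bigr),
\]
where the constant depends only on a lower bound for $m$. The same bound holds for $\E\,d\bigl(\law(\hat s_n\mid\mathcal F_j),\mathcal U_n\bigr)$ with $j=n-\lceil n/L\rceil$.
\end{theorem}
\begin{proof}
We show that
\begin{equation}\label{eq:general}
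d\bigl(P^\ell(z,\cdot),\mathcal U_n\bigr)=O(\varepsilon)\qquad\text{whenever } n/L\le\ell\le n,\quad |z|\le nu/L^6 .
\end{equation}
Let $W=\lceil n/L^4\rceil$ and $\mu=W^{-1}\sum_{k=0}^{W-1}P^k(z,\cdot)$. Lemmas \ref{lem:occ} and \ref{lem:growth}, applied at time $W$, give $\mu(I)=O(1/L)$ and
\[
\mu(a)\le c:=\frac uL\bigl(1+O(\varepsilon)\bigr)\qquad\text{for every large }a .
\]
Thus $\mu$ is dominated by $c\omega$ apart from a mass $O(1/L)$. Since $\omega$ is invariant, the same is true of $\mu P^\ell$.

Let $R$ be the power of two in $[nu/L^3,2nu/L^3)$, which exceeds $b$ and $|z|$ for large $\tau$. By \eqref{eq:Phi} and \eqref{eq:exit}, $\E_zT_{2R}=O(n/L^2)$. Also $ku/R\le1/L$ for $k<W$. Averaging Lemma \ref{lem:shift} over these $k$ gives
\[
d\bigl(P^\ell(z,\cdot),\mu P^\ell\bigr)=O(1/L).
\]
In addition, $\Prob_z(|\hat s_\ell|>nu)=O(1/L)$ by Lemma \ref{lem:growth} and Markov's inequality. For any $B\subset\F$, these three facts give
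\begin{align*}
P^\ell(z,B)&\le c\,\omega\bigl(B\cap[-nu,nu]\bigr)+O(1/L)\\
&\le c\,|B\cap A_n|+c\,\omega(I)+O(1/L)=\mathcal U_n(B)+O(\varepsilon).
\end{align*}
This proves \eqref{eq:general}. The first claim is the case $z=0$, $\ell=n$.

For the second claim, note that $n/2\le j\le n$. By \eqref{eq:count}, $\mathcal U_j$ gives mass $O(\varepsilon)$ to the numbers of magnitude above $nu/L^6$. The first claim at time $j$ therefore shows that $|\hat s_j|\le nu/L^6$ with failure probability $O(\varepsilon)$. On this event apply \eqref{eq:general} with $z=\hat s_j$ and $\ell=n-j$.
\end{proof}

The second claim says that the output forgets all but a vanishing fraction of the input. It lets us compare the computed sum with the exact one.

\begin{corollary}\label{cor:error}
Let $U$ be uniform on $[0,1]$, let $\xi$ be a fair random sign, and let $Z$ be standard normal, all independent. Under Models \ref{model:round} and \ref{model:data}, as $\tau\to\infty$,
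\[
\Bigl(\frac{\log(u|\hat s_n|)}{\log\tau},\ \sign\hat s_n,\ \frac{s_n}{\sigma\sqrt n}\Bigr)\to(U,\xi,Z),
\qquad
\frac{\log(u|E_n|)}{\log\tau}\to\max\{U,\tfrac12\}
\]
in distribution. The probability that $\hat s_n$ has the correct sign tends to $1/2$. The relative error $|E_n|/|s_n|$ converges in distribution on $[0,\infty]$ to the law with mass $1/2$ at $1$ and mass $1/2$ at $\infty$.
\end{corollary}
\begin{proof}
The law $\mathcal U_n$ is symmetric, and by \eqref{eq:count} it gives mass $t+O(1/L)$ to $\{a:u|a|\le\tau^t\}$ for $t\in[0,1]$. By Theorem \ref{thm:uniform}, the law of $(\hat s_n,s_j)$ is within $O(\varepsilon)$ of the product of $\mathcal U_n$ and the law of $s_j$. The variance of $(s_n-s_j)/(\sigma\sqrt n)$ is $O(1/L)$. The central limit theorem, which applies since $|x_i|\le1$ and $\sigma\ge m_0$, gives the first limit.

In particular, $\log(u|s_n|)/\log\tau\to1/2$ in probability. Hence the ratio $|\hat s_n|/|s_n|$ converges, jointly with the triple above, to $0$ on $\{U<1/2\}$ and to $\infty$ on $\{U>1/2\}$. The remaining claims follow.
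\end{proof}

\subsection{Commentary}
For each sign, $A_n$ consists of $\lfloor L\rfloor$ complete binades and part of one more. So the sign bit and the $p-1$ stored significand bits of $\hat s_n$ are asymptotically independent fair coins. The error bound in the theorem decreases only logarithmically, and we make no claim that the approximation is close for moderate $nu^2$.

The unlimited exponent range is a mild assumption here. By \eqref{eq:alpha} and Doob's inequality, for $\tau>2$ the computed sums stay below $nu$ in magnitude up to time $n$ with failure probability at most $3/L$. Theorem \ref{thm:uniform} and Corollary \ref{cor:error} therefore also hold for formats whose largest finite number is at least $nu$.

\section{Largest error}\label{sec:max}
By Corollary \ref{cor:error}, the final error is typically far smaller than its mean. The largest error seen during the summation, on the other hand, is typically of the size given by \eqref{eq:meanAsym}. The proof shows that $T_R$ is nearly exponential, as is familiar for the hitting times of rarely visited states \cite{Keilson}.

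\begin{theorem}\label{thm:max}
Assume Models \ref{model:round} and \ref{model:data}. For each fixed $t>0$, as $nu^2\to\infty$,
\[
e^{-1/t}-o(1)\le\Prob\Bigl(\max_{k\le n}|E_k|\le t\,\frac{mnu}{\log_2(nu^2)}\Bigr)\le e^{-1/((1+2u)t)}+o(1).
\]
\end{theorem}
\begin{proof}
Let $\beta=mnu/L$, and let $R$ be the smallest element of $\F$ above $t\beta$, so that $t\beta<R\le(1+2u)t\beta$. Write $T=T_R$, $g(y)=\E_yT$, and $Q=\Phi(R)$. Since $\log_2(uR)\sim L$, estimates \eqref{eq:Phi} and \eqref{eq:exit} give
\[
Q\sim nR/\beta,\qquad bR=o(Q),\qquad g(y)=Q-\Phi(y)+O(bR)\quad(|y|\le R).
\]
The function $\Phi$ vanishes on $I$, and $\Phi(y)\le Q|y|/R$ for $|y|\le R$ by convexity. By \eqref{eq:occLarge}, each large state is visited at most $R/m$ times on average before $T$. The magnitudes of the large states in $[-R,R]$ add up to $O(bR)$. Therefore
\begin{equation}\label{eq:flat}
\E\sum_{k=0}^{T-1}|g(\hat s_k)-Q|=O(QbR)=o(Q^2).
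\end{equation}

Fix $\theta>0$ and put $q=1-\theta/Q$. We have $Dg=-1$ on $(-R,R)$ and $g(\pm R)=0$. Summing the expected increments of $q^kg(\hat s_k)$ up to time $T$ and using \eqref{eq:flat} gives
\[
g(0)=\E\sum_{k=0}^{T-1}q^k\bigl(q+(1-q)g(\hat s_k)\bigr)=(q+\theta)\frac Q\theta\bigl(1-\E q^T\bigr)+o(Q).
\]
Since $g(0)\sim Q\to\infty$, it follows that $\E q^T\to1/(1+\theta)$. By the continuity theorem for Laplace transforms, $T/Q$ converges to the exponential law of mean one. Thus
\[
\Prob\bigl(\max_{k\le n}|\hat s_k|\le t\beta\bigr)=\Prob(T>n)=e^{-\beta/R}+o(1),
\]
which gives the stated bounds with $\hat s_k$ in place of $E_k$. Finally, $\max_{k\le n}|s_k|/\beta\to0$ in probability by Doob's inequality. Both bounds are continuous in $t$, uniformly in $u$, so they carry over to $E_k$.
\end{proof}

The limiting tail has order $1/t$. Hence the factor $1/\delta$ in Theorem \ref{thm:mean} cannot be replaced by $o(1/\delta)$ in a bound on $\max_{k\le n}|E_k|$ with the same dependence on $n$ and $u$.

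\section{Behavior of a single run}
We now return to the two quantities examined in the experiments of \cite{Hallman}. In this section the format and the data distribution are fixed, $n\to\infty$, and constants may depend on both.

Let $\zeta_1<\zeta_2<\cdots$ be the times at which $\hat s_k=b$, and let $V_n=N_n(b)$. The $j$th \emph{excursion} consists of the additions $k=\zeta_j+1:\zeta_{j+1}$.

\begin{lemma}\label{lem:exc}
The times $\zeta_j$ are almost surely finite, and the excursions are independent and identically distributed. An excursion visits a state $y$ at most $\omega(y)$ times on average. Moreover $V_n/\nu_n\to1$ in probability, where $\nu_n=nu/\log_2n$.
\end{lemma}
\begin{proof}
Start the chain at $y\ne b$. The martingale $\hat s_k-b$ cannot change sign before it vanishes, and $T_R$ is finite. By optional stopping, the chain reaches $\pm R$ before $b$ with probability at most $|y-b|/(R-b)$, which tends to zero as $R\to\infty$. With the strong Markov property this gives the first claim. The bound on the visits follows by iterating the identity $\omega(y)=P(b,y)+\sum_{y'\ne b}\omega(y')P(y',y)$ and discarding the nonnegative remainder.

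By \eqref{eq:tanaka} and Theorem \ref{thm:mean},
\[
\E V_n=\frac2m\E(\hat s_n-b)^+=\frac1m\E|\hat s_n|+O(1)\sim\nu_n .
\]
By \eqref{eq:occLarge} and Lemma \ref{lem:growth}, $\E_bV_n\le(1+o(1))\nu_n$. The Markov property gives
\[
\E V_n^2\le2\sum_{k=0}^{n-1}\Prob(\hat s_k=b)\,\E_bV_{n-k}.
\]
Fix $r$ and split the sum into $r$ nearly equal blocks, indexed by $i=0:r-1$. In block $i$ the probabilities add up to $(1/r+o(1))\nu_n$, and $\E_bV_{n-k}\le(1-i/r+o(1))\nu_n$. Thus $\E V_n^2\le(1+1/r+o(1))\nu_n^2$. As $r$ is arbitrary, the variance of $V_n$ is $o(\nu_n^2)$.
\end{proof}

\subsection{Error growth}
Although its mean is $o(n)$, the error in a single run exceeds every fixed multiple of $n$ infinitely often. The excess grows very slowly.

\begin{theorem}\label{thm:envelope}
Assume Models \ref{model:round} and \ref{model:data}, with a fixed format and data distribution. Almost surely,
\[
\limsup_{n\to\infty}\frac{\log_2(|E_n|/n)}{\sqrt{\log_2\log_2\log_2n}}=2\sqrt u .
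\]
\end{theorem}
\begin{proof}
Since $|s_n|\le n$, it suffices to prove this for $\hat s_n$. Write $\Lambda(n)=\log_2\log_2\log_2n$, and recall that $M/2=1/(4u)$.

For the upper bound, fix $c>2\sqrt u$ and let $J=\lceil c\sqrt{\Lambda(2^i)}\,\rceil$ for large $i$. The event $T_{2^{i+J}}\le2^i$ requires first that $T_{2^i}\le2^i$. This has probability $O(1/i)$ by \eqref{eq:alpha} and Doob's inequality. It also requires that $T_{a'}-T_a\le2^i$ for every $a\in\F\cap[2^i,2^{i+J})$, where $a'$ is the successor of $a$.

If $a\in[2^{i+l},2^{i+l+1})$, then by Lemma \ref{lem:step} each step has conditional probability at most $1/(a'-a)=M2^{-i-l}$ of being the first arrival at $\pm a'$. So $\Prob(T_{a'}-T_a\le2^i\mid\mathcal F_{T_a})\le M2^{-l}$. Multiplying these bounds gives
\begin{align*}
\Prob(T_{2^{i+J}}\le2^i)&\le O(1/i)\prod_{l=0}^{J-1}(M2^{-l})^M\\
&\le i^{-1}2^{-J^2/(4u)+O(J)}=i^{-1}(\log_2i)^{-c^2/(4u)+o(1)} .
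\end{align*}
This is summable in $i$. Almost surely, then, $|\hat s_n|\le2^{J+1}n$ for all $2^{i-1}<n\le2^i$ once $i$ is large. The limit superior is at most $c$.

For the lower bound, fix $0<c<2\sqrt u$. For large $j$, let $R=R_j$ be the smallest power of two that is at least $2bj\log_2j$, and let $J=\lceil c\sqrt{\Lambda(j)}\,\rceil$. Then $\nu_R\ge(2-o(1))j$, so $\Prob(\zeta_j\le R_j)\to1$ by Lemma \ref{lem:exc}.

From $a\in(b,R)$ the chain reaches $R$ before $b$ with probability $(a-b)/(R-b)$. An excursion begins with a move to $b+2$ with probability $m/4$, so it reaches $R$ with probability at least $m/(2R)$. Consider the time it takes to do so, counted as zero if it fails. By the Markov property and the bound on visits in Lemma \ref{lem:exc}, this time has mean at most
\[
1+\sum_{a\in\F\cap(b,R)}\frac{a-b}{R-b}=O(1).
\]
By Markov's inequality there is a constant $K$ such that an excursion reaches $R$ within $KR$ steps with probability at least $m/(4R)$.

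From $R$, require that the next $MJ$ changes of state all be upward and that each take at most $r=\lfloor R/(MJ)\rfloor$ steps. At a state in $[2^lR,2^{l+1}R)$, a step moves upward with probability $mM2^{-l}/(2R)$, and it moves at all with probability at most $2M/R$. For large $j$, the requirement at this state is therefore met with probability at least
\[
r\,\frac{mM2^{-l}}{2R}\Bigl(1-\frac{2Mr}{R}\Bigr)\ge\frac{m2^{-l}}{8J}.
\]
Let $B_j$ be the event that the $j$th excursion reaches $2^JR$ within $(K+1)R$ steps. We have shown that
\begin{align*}
\Prob(B_j)&\ge\frac{m}{4R}\prod_{l=0}^{J-1}\Bigl(\frac{m2^{-l}}{8J}\Bigr)^M\\
&=R^{-1}2^{-J^2/(4u)-O(J\log J)}=\frac{(\log_2\log_2j)^{-c^2/(4u)+o(1)}}{j\log_2j},
\end{align*}
and so $\sum_j\Prob(B_j)=\infty$.

Because $\Prob(\zeta_j>R_j)\to0$, the ratio of $\sum_{j\le N}\Prob(B_j)\mathbf 1\{\zeta_j>R_j\}$ to $\sum_{j\le N}\Prob(B_j)$ tends to zero in mean. Hence $\sum_j\Prob(B_j)\mathbf 1\{\zeta_j\le R_j\}=\infty$ almost surely. The event $B_j$ is independent of $\mathcal F_{\zeta_j}$, so by the conditional Borel--Cantelli lemma $B_j\cap\{\zeta_j\le R_j\}$ occurs infinitely often. Each occurrence provides a time $n\in[j,(K+2)R_j]$ with $\hat s_n/n\ge2^J/(K+2)$. For such $n$ we have $\Lambda(n)\sim\Lambda(j)$, so the limit superior is at least $c$.
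\end{proof}

\subsection{Cumulative rounding errors}
If the $\delta_k$ were independent and identically distributed, with mean zero and positive variance, the product $\prod_k(1+\delta_k)$ would decay exponentially. The true decay is slower, because the relative errors are very small on average while the computed sum is far from zero.

\begin{theorem}\label{thm:product}
Assume Models \ref{model:round} and \ref{model:data}, with a fixed format and data distribution. Then $\prod_{k=1}^n(1+\delta_k)\to0$ almost surely. There is a constant $\Gamma\in(0,\infty)$, depending on the format and the distribution, such that
\[
\frac{\log_2n}{nu}\,\log\prod_{k=1}^n(1+\delta_k)\to-\Gamma\qquad\text{in probability.}
\]
\end{theorem}
\begin{proof}
The mean absolute error in rounding $v$ is at most twice the distance from $v$ to $\F$. Hence $\E_y|\delta_1|\le2/(|y|-1)$ for large $y$, and these bounds are summable over the large states. Also $|\log(1+\delta_k)|\le2|\delta_k|\le1$ and $\omega(I)<\infty$. By Lemma \ref{lem:exc}, the sum of $|\log(1+\delta_k)|$ over one excursion has finite mean.

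Let $-\Gamma$ be the mean of the sum of $\log(1+\delta_k)$ over one excursion. Jensen's inequality gives $\E_y\log(1+\delta_1)\le0$ for every $y$. The inequality is strict at $y=b$, since $b+x_1\notin\F$ when $x_1>0$. Thus $\Gamma>0$.

Almost surely $V_n\to\infty$, and by integrability the absolute sum over the $j$th excursion is $o(j)$. The unfinished excursion at time $n$ is therefore negligible, as are the steps before $\zeta_1$. The strong law of large numbers gives $V_n^{-1}\sum_{k=1}^n\log(1+\delta_k)\to-\Gamma$ almost surely. This proves the first claim, and Lemma \ref{lem:exc} gives the second.
\end{proof}

\section{Conclusions}
We have described recursive summation with stochastic rounding far beyond $n=u^{-2}$, for independent and identically distributed zero-mean data in $[-1,1]$ and in the absence of overflow. The error does not grow exponentially, and its mean falls below the first-order estimate by a logarithmic factor. The computed sum is nevertheless of no use as an approximation, since its law approaches the uniform law on the floating-point numbers of magnitude between $1/u$ and $nu$.

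Our distributional results average over the data and assume exact rounding probabilities. We have not shown that the uniform law holds conditionally on a typical fixed data sequence, and we have not treated implementations that use a limited number of random bits.

\end{document}
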